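# Doubly Robust Proxy Causal Learning for Arbitrary Treatments, at the Rate of the Better Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy causal learning (PCL) recovers a dose-response curve under hidden confounding from two proxies of the confounder. Existing doubly robust methods pay two prices. They must model how the proxies vary with a possibly high-dimensional treatment, and their noise level is inversely proportional to the product of the two proxy strengths. We show that both prices can be avoided when the treatment proxy is independent of the treatment given the confounder. For general complete proxies, we obtain a doubly robust guarantee on any treatment space, without estimating any conditional mean embedding. For finite confounders and additive measurement error, we recover the doubly robust oracle inequality available for an observed confounder. If the confounder is finite and neither proxy affects the outcome, the model complexity is paid only at the strength of the better proxy, and the weaker proxy contributes an additive parametric term. The estimator does not need to know which proxy is better. Lower bounds match up to a logarithm in the parametric term. They also show that the independence condition cannot be dropped: without it, choosing between two known curves can require exponentially many samples in the treatment dimension.

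## 1 Introduction and related works

The effect of a treatment $A$ on an outcome $Y$ is often confounded by an unrecorded variable $U$. PCL identifies the effect from a treatment proxy $Z$ and an outcome proxy $W$, through either an outcome bridge function [1] or a treatment bridge function [2]. Kernel estimators exist for both bridges [3, 4], and doubly robust (DR) estimators combine them [2, 5].

Bozkurt, Zenati, Meunier, Xu and Gretton [6] designed a DR estimator for continuous and high-dimensional treatments that needs neither density ratios nor kernel smoothing. They were motivated by experiments in which the better method depended on which proxy was more informative, something rarely known in advance. Their work leaves three questions open.

1. Their identification formula needs one correct bridge, but their consistency theorems assume that both bridges and several conditional mean embeddings given $A$ are well specified. Is one correct nuisance model enough for estimation?
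2. Can the treatment dimension grow with the sample size?
3. Can an estimator perform as well as the more informative proxy allows?

Related results do not settle these questions. The neural method of [7] has a remainder controlled by the smaller of two projected bridge errors, each of which relies on a first-stage regression on the treatment. The pseudo-outcome methods of [8, 9] take bridge convergence rates as an input. Minimax learning [10] avoids the first stage by assuming that both bridges are realizable, or that the test class is closed under the conditional expectation operator. The weak-proxy theory of [11] concerns binary treatments and measures strength jointly, through the cross-moments of the two proxies. Other approaches recover the latent law under further identifying conditions [12–15], or assume a known error mechanism [16].

We show that the answers depend on two optional arrows of the PCL graph, $Z$–$A$ and $W$–$Y$, neither of which matters for identification. Suppose that $U$ is binary, the proxies have strengths $\varepsilon_Z$ and $\varepsilon_W$, and the curve, outcome regression and assignment mechanism lie in known classes of size $e^H$. For a continuous treatment, the worst-case errors are as follows, up to truncation at one and a factor $\sqrt{\log n}$ in the terms without $H$.

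| Causal graph | Minimax error |
|---|---|
| Both arrows allowed | does not tend to zero |
| Both arrows allowed, entire law known up to $e^H$ candidates | at least $\frac{1}{\varepsilon_Z\varepsilon_W}\sqrt{H/n}$ |
| No $Z$–$A$ arrow | $\frac{1}{\varepsilon_Z}\sqrt{H/n}+\frac{1}{\varepsilon_Z\varepsilon_W\sqrt n}$ |
| Neither arrow | $\frac{1}{\max(\varepsilon_Z,\varepsilon_W)}\sqrt{H/n}+\frac{1}{\varepsilon_Z\varepsilon_W\sqrt n}$ |

Our contributions are: (i) a DR guarantee for arbitrary confounders and treatment spaces when the $Z$–$A$ arrow is absent; (ii) an oracle inequality in which a single estimator attains the last two rows of the table; and (iii) lower bounds for all four rows.

Several ingredients are borrowed. Using a second measurement as an instrument is classical [17], and learning an error law from replicates is known to be asymptotically free in some deconvolution problems [18]. We also use corrected losses [19, 20], least-squares ratio fitting [21, 4], DR pseudo-outcomes [22], inverse weights as regressors [23], and the selection rules of [24–26]. The main new step is a comparison of two candidate curves, accurate to a parametric term plus a DR remainder, which does not require the proxy mechanisms to be identified.

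Section 2 gives the setting and Section 3 the algorithms. Sections 4 and 5 contain the upper and lower bounds, and Section 6 concludes. Proofs are in the Supplementary Material (S.M.).

## 2 Problem setting and identification

All variables take values in standard Borel spaces, and $|Y|\le1$. We observe independent copies of $O=(Y,A,Z,W)$. No dimension, metric or density is imposed on the treatment space $\mathcal A$.

**Definition 2.1.** Let $\mu(u,a)=\mathbb E[Y\mid U=u,A=a]$. The dose-response curve is $\theta(a)=\mathbb E[\mu(U,a)]$.

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under the joint law $P_{UA}$. A known number $\rho\ge2$ bounds several quantities below. We write $X\lesssim X'$ if $X\le C\rho^CX'$ for an absolute constant $C$.

**Assumption 2.2 (Standard proxy conditions).** $Y\perp Z\mid U,A$ and $W\perp(Z,A)\mid U$.

**Assumption 2.3 (Overlap).** The ratio $r=d(P_U\otimes P_A)/dP_{UA}$ exists, and $r\le\rho$.

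**Assumption 2.4 (No $Z$–$A$ arrow).** $Z\perp A\mid U$.

Assumption 2.4 is additional to the conditional independences of [6]. It holds when $Z$ is a noisy measurement of $U$ that plays no part in assignment. The low-dimensional synthetic and Job Corps designs of [6] satisfy it, and their dSprite design does not.

As in [6], we call $Z$ *complete* if, for almost every $a$, the only $\ell\in L^2(P_{U\mid A=a})$ with $\mathbb E[\ell(U)\mid Z,A=a]=0$ is zero. Completeness of $W$ is defined in the same way.

### 2.1 Doubly robust identification

For bounded feature maps $b(w)$ and $\psi(z)$, put $\bar b(U)=\mathbb E[b(W)\mid U]$ and $\bar\psi(U)=\mathbb E[\psi(Z)\mid U]$. Assumptions 2.2 and 2.4 give

$$
\mathbb E[Y\psi(Z)\mid U,A]=\mu(U,A)\bar\psi(U),\qquad 
\mathbb E[\psi(Z)\otimes b(W)\mid U,A]=\bar\psi(U)\otimes\bar b(U). \tag{1}
$$

Our upper bounds rest on the fact that $\bar\psi$ and $\bar b$ do not depend on $A$. We also use the usual DR identity [22], written at the level of the confounder.

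**Lemma 2.5.** Under Assumption 2.3, for bounded functions $\bar f,\bar g$ of $(u,a)$, the curve

$$\theta^{\rm DR}(a)=\mathbb E[\bar g(\mu-\bar f)\mid A=a]+\mathbb E[\bar f(U,a)]$$

satisfies $\|\theta^{\rm DR}-\theta\|_1\le\|\bar f-\mu\|_2\,\|\bar g-r\|_2$.

### 2.2 Proxy strength

Our sharp result requires features of the two proxies that measure the same functions of $U$.

**Assumption 2.6 (Matched features).** The known maps $b,\psi$ take values in $\mathbb R^k$, and

$$\bar b(U)=K_Wx(U),\qquad \bar\psi(U)=K_Zx(U)$$

for unknown invertible matrices $K_W,K_Z$ and a map $x$ with $\mathbb E[xx^\top]\succeq\rho^{-1}I$. Moreover, $k,\|b\|,\|\psi\|,\|x\|\le\rho$.

There are two main examples.

- *Finite confounder.* If $U$ takes $k$ values, let $x$ be its indicator vector. Any $k$ bounded features of each proxy with linearly independent conditional means are matched.
- *Additive measurement error.* Let $W=U+N_W$ and $Z=U+N_Z$, with independent noises of unknown laws. Take $x,b,\psi$ to be the same finite list of sine and cosine pairs, together with the constant, evaluated at $U,W,Z$. These are matched if the list is linearly independent under $P_U$ and the noise characteristic functions do not vanish at its frequencies.

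Let $\varepsilon_W$ and $\varepsilon_Z$ be the smallest singular values of $K_W$ and $K_Z$, capped at one, and set

$$\tau=1/(\varepsilon_Z\varepsilon_W).$$

Fix a known vector $v=v(Z,W)\in\mathbb R^m$ containing the coordinates of $b$, $\psi$ and $\psi\otimes b$, with $m,\|v\|\le\rho$.

**Definition 2.7.** A *decoder* is a pair $D=(q,Q)$ of linear functions of $v$, with values in $\mathbb R^k$ and $\mathbb R^{k\times k}$. It is *valid* if

$$\mathbb E q=\mathbb Ex,\qquad \mathbb E[Yq\mid U,A]=\mu x,\qquad \mathbb E[Q\mid U,A]=xx^\top .$$

Let $\sigma$ be the least number in $[1,\infty)$ that bounds the absolute values of all coefficients of some valid decoder.

Thus $\sigma$ is the noise level available to someone who knows the proxy mechanisms. By (1), $q=K_Z^{-1}\psi$ and $Q=K_Z^{-1}\psi b^\top K_W^{-\top}$ form a valid decoder, so $\sigma\le\tau$.

For a finite confounder, $xx^\top=\operatorname{diag}(x)$, so we can take $Q=\operatorname{diag}(q)$. If $Y\perp W\mid U,A$, we can also take $q=K_W^{-1}b$. Hence

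$$
\sigma\le\frac1{\varepsilon_Z}\ \text{ always},\qquad \sigma\le\frac1{\max(\varepsilon_Z,\varepsilon_W)}\ \text{ if }Y\perp W\mid U,A. \tag{2}
$$

## 3 Nonparametric methods

Split $6n$ observations, with $n\ge2$, into three folds of $n$ independent pairs $(O,O')$. A prime denotes evaluation at the second member of a pair, and $\mathbb P_n$ is the average over the fold in use.

The user supplies three finite classes of functions on $\mathcal A$. The class $\Theta$ models $\theta$ and has values in $[-1,1]$. The classes $\mathcal F$ and $\mathcal G$ model $\mu$ and $r$, and have vector values of norm at most $\rho$. Infinite classes are handled by taking nets.

Given a pseudo-outcome $\xi$, we fit a curve by the minimum distance rule of [24]:

$$
\operatorname{Fit}(\xi)\in\arg\min_{\vartheta\in\Theta}\ \max_{\vartheta_1,\vartheta_2\in\Theta}\big|\mathbb P_n[\operatorname{sign}(\vartheta_1-\vartheta_2)(A)\,\{\xi-\vartheta(A)\}]\big| .
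$$

### 3.1 Doubly robust algorithm for general proxies

Here $b$ and $\psi$ are feature maps of norm at most one into separable reproducing kernel Hilbert spaces $\mathcal H_W$ and $\mathcal H_Z$. We take these spaces to be dense in $L^2(P_W)$ and $L^2(P_Z)$, as holds for Gaussian kernels. Members of $\mathcal F$ and $\mathcal G$ take values in $\mathcal H_W$ and $\mathcal H_Z$. They define the bridges

$$h_f(w,a)=\langle f(a),b(w)\rangle,\qquad \varphi_g(z,a)=\langle g(a),\psi(z)\rangle .$$

The conditional means of these bridges given $(U,A)$ are $\bar f=\langle f(A),\bar b(U)\rangle$ and $\bar g=\langle g(A),\bar\psi(U)\rangle$.

**Algorithm 1.**

1. On fold 1, using Hilbert–Schmidt norms, compute
$$\hat f\in\arg\min_{f\in\mathcal F}\max_{f_1\in\mathcal F}\big\|\mathbb P_n[\{Y-h_f(W,A)\}\psi(Z)\otimes(f-f_1)(A)]\big\|,$$
$$\hat g\in\arg\min_{g\in\mathcal G}\max_{g_1\in\mathcal G}\big\|\mathbb P_n[\{b(W')-\varphi_g(Z,A)b(W)\}\otimes(g-g_1)(A)]\big\|.$$
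2. On fold 2, return $\hat\theta=\operatorname{Fit}\big(\varphi_{\hat g}(Z,A)\{Y-h_{\hat f}(W,A)\}+h_{\hat f}(W',A)\big)$.

Step 1 is a maximum moment restriction [3, 10] whose test functions of $A$ are only the differences of candidates.

### 3.2 Doubly robust algorithm that adapts to the better proxy

Now suppose that Assumption 2.6 holds. Members of $\mathcal F$ and $\mathcal G$ take values in $\mathbb R^k$, and we write $\bar f=f(A)^\top x(U)$ and $\bar g=g(A)^\top x(U)$.

The algorithm tries every decoder on a grid and then compares the resulting curves. Let $\mathcal D$ be the set of decoders with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$, so that $\log|\mathcal D|\lesssim\log n$.

The comparisons need estimates of $L=\mathbb E[s(A)\theta(A)]$ for given functions $s$. For a vector of treatment features $t=t(A)$ and $\lambda>0$, define

$$
\begin{gathered}
\hat M=\mathbb P_n[(tt^\top+\lambda I)\otimes\psi(Z)b(W)^\top],\qquad \hat y=\mathbb P_n[Y\,t\otimes\psi(Z)],\\
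\hat c=\mathbb P_n[s(A)\,t\otimes b(W')],\qquad \hat L(\lambda)=\hat c^\top\hat M^{-1}\hat y .
\end{gathered}\tag{3}
$$

The ridge term is multiplied by $\psi b^\top$. This makes $\hat L(\lambda)$ invariant under invertible linear changes of either feature map, so the unknown matrices $K_Z$ and $K_W$ cancel.

We choose $\lambda$ by intersecting intervals [26]. For $j=0,\dots,\lceil\log_2n\rceil$, let $I_j$ be the closed interval with centre $\hat L(4^{-j})$ and radius $2C_12^{-j}$, or $\mathbb R$ if $\hat M$ is singular. The constant $C_1$ depends only on $\rho$ and comes from Lemma C.2. Let $\hat L$ be any point of the last nonempty set in the sequence $I_0,\ I_0\cap I_1,\dots$

**Algorithm 2.**

1. On fold 1, for every $D=(q,Q)\in\mathcal D$, compute
$$f_D\in\arg\min_{f\in\mathcal F}\mathbb P_n[f(A)^\top Qf(A)-2Yq^\top f(A)],$$
$$g_D\in\arg\min_{g\in\mathcal G}\mathbb P_n[g(A)^\top Qg(A)-2q'^\top g(A)].$$
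2. On fold 2, compute $\theta_D=\operatorname{Fit}\big(g_D(A)^\top\{Yq-Qf_D(A)\}+q'^\top f_D(A)\big)$.
3. On fold 3, compare each pair of distinct decoders $D,E$ once. Compute $\hat L$ with
$$s=\operatorname{sign}(\theta_D-\theta_E),\qquad t=(f_D,\ f_E,\ sg_D,\ sg_E)\in\mathbb R^{4k}.$$
Say that $D$ *beats* $E$ if $\mathbb P_n[s\theta_D]$ is closer to $\hat L$ than $\mathbb P_n[s\theta_E]$ is. Otherwise $E$ beats $D$.
4. Give $D$ the score $\max\{\mathbb P_n|\theta_D-\theta_E|:E\text{ beats }D\}$, with an empty maximum equal to zero. Return the curve $\hat\theta$ of a decoder with the smallest score.

For fixed $k$ and $m$, this uses polynomially many optimizations over the three classes.

## 4 Consistency results

For $\delta\in(0,1/2]$ and a noise level $\varsigma\ge1$, define

$$
\begin{aligned}
\mathcal E_\Theta(\varsigma)&=\min_{\vartheta\in\Theta}\|\vartheta-\theta\|_1+\varsigma\sqrt{\log(|\Theta|/\delta)/n},\\
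\mathcal E_{\mathcal F}(\varsigma)&=\min_{f\in\mathcal F}\|\bar f-\mu\|_2+\varsigma\sqrt{\log(|\mathcal F|/\delta)/n},\\
\mathcal E_{\mathcal G}(\varsigma)&=\min_{g\in\mathcal G}\|\bar g-r\|_2+\varsigma\sqrt{\log(|\mathcal G|/\delta)/n}.
\end{aligned}
$$

None of the classes is assumed to be correct. For general proxies, we measure how well $Z$ can imitate $W$ by

$$
\Phi_Z(\zeta)=1\wedge\inf_R\Big\{\mathbb E\|\bar b(U)-R^*\bar\psi(U)\|^2+(1+\|R\|_{\rm HS})\zeta\Big\}^{1/2},
$$

where $R$ ranges over Hilbert–Schmidt operators from $\mathcal H_W$ to $\mathcal H_Z$. Define $\Phi_W$ by exchanging the proxies. These functions depend only on the kernels and the law of $(U,Z,W)$. They do not involve the treatment.

**Theorem 4.1 (General proxies).** Under Assumptions 2.2–2.4, with probability at least $1-\delta$, Algorithm 1 satisfies

$$
\|\hat\theta-\theta\|_1\lesssim\mathcal E_\Theta(1)+\Phi_Z\big(\mathcal E_{\mathcal F}(1)\big)\,\Phi_W\big(\mathcal E_{\mathcal G}(1)\big).
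$$

If $Z$ is complete, then $\Phi_Z(\zeta)\to0$ as $\zeta\to0$. The same holds for $W$ and $\Phi_W$.

Given an adequate class for the curve, one learnable bridge and completeness of the opposite proxy therefore suffice for consistency. The bound for the outcome bridge improves when $Z$ can imitate $W$, and the bound for the treatment bridge improves in the reverse case. This agrees with the empirical pattern reported in [4, 6].

Our main result gives sharp dependence on proxy strength.

**Theorem 4.2 (Rate of the better proxy).** Under Assumptions 2.2–2.4 and 2.6, with probability at least $1-\delta$, Algorithm 2 satisfies

$$
\|\hat\theta-\theta\|_1\lesssim\mathcal E_\Theta(\sigma)+\mathcal E_{\mathcal F}(\sigma)\,\mathcal E_{\mathcal G}(\sigma)+\tau\sqrt{\frac{\log(n/\delta)}n}.
$$

The algorithm is not given $\sigma$, $\tau$, $K_Z$ or $K_W$, and is not told whether $W$ affects $Y$.

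The first two terms have the form of the DR bound for an observed confounder [22, 27], at noise level $\sigma$. The price of not knowing the proxy mechanisms is the last term, which involves none of the three classes. By comparison, the pseudo-outcome $\varphi(Y-h)$ underlying [6–9] can have standard deviation of order $\tau$ even at the true bridges (S.M. D).

Taking $\mathcal G=\{0\}$ leaves the assignment mechanism unrestricted apart from overlap. This gives the following result for growing dimension.

**Corollary 4.3.** Assume the conditions of Theorem 4.2, with a finite confounder and $A\in[-1,1]^d$. Suppose that $\mu(u,a)=F_u(Ba)$, where $B\in[-1,1]^{p\times d}$ is unknown, $BA\in[-1,1]^p$ almost surely, and each $F_u$ lies in a fixed Hölder ball of order $\alpha$. For suitable classes, Algorithm 2 satisfies

$$
\mathbb E\|\hat\theta-\theta\|_1\le C\left\{\Big(\frac{\sigma^2}n\Big)^{\frac{\alpha}{2\alpha+p}}+\sigma\sqrt{\frac{d\log n}n}+\tau\sqrt{\frac{\log n}n}\right\},
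$$

where $C$ depends only on $\rho,\alpha,p$ and the radius of the ball.

For fixed proxies, the estimator is thus consistent whenever $d=o(n/\log n)$, however irregularly the assignment depends on the $d$ coordinates.

**Remark 4.4.** The constants in Theorem 4.2 are polynomial in $\rho$, so $k$ may grow. For example, let $U$ have a density bounded below on a torus, with additive noises whose Fourier coefficients decay at most polynomially. If the Fourier coefficients of $\mu(\cdot,a)$ decay exponentially, uniformly in $a$, then frequencies of order $\log n$ reduce the truncation error to $1/n$. In this case $\rho,\sigma,\tau$ are all polylogarithmic in $n$.

## 5 Minimax lower bounds

Fix $P_A$ and $\varepsilon_Z,\varepsilon_W\in(0,1/8]$. Let $\mathcal M_0$ consist of the laws satisfying Assumption 2.2 in which:

- $U,Z,W,Y\in\{\pm1\}$, $U$ is uniform, and $r\le2$;
- the matrices $P(W\mid U)$ and $P(Z\mid U,A=a)$ have smallest singular values at least $\varepsilon_W$ and $\varepsilon_Z$, for every $a$.

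In particular, both proxies are complete. Let $\mathcal M_1\subset\mathcal M_0$ add Assumption 2.4, and let $\mathcal M_2\subset\mathcal M_1$ add $Y\perp(Z,W)\mid U,A$.

Use indicator features and $\rho=8$. For $H\ge1$, define

$$\mathcal R_j=\sup_{\Theta,\mathcal F,\mathcal G}\ \inf_{\hat\theta}\ \sup_P\ \mathbb E_P\|\hat\theta-\theta\|_1 .$$

Here each class has at most $e^H$ elements, $\hat\theta$ uses $n\ge2$ observations, and $P$ ranges over the laws in $\mathcal M_j$ for which all three classes are correct.

**Theorem 5.1 (Optimality).** Let $P_A$ be atomless, and put $\varepsilon_1=\varepsilon_Z$ and $\varepsilon_2=\max(\varepsilon_Z,\varepsilon_W)$. There are absolute constants $c,C>0$ such that, for $j=1,2$,

$$
c\left\{1\wedge\Big(\frac1{\varepsilon_j}\sqrt{\frac Hn}+\frac{\tau}{\sqrt n}\Big)\right\}\le\mathcal R_j\le C\left\{1\wedge\Big(\frac1{\varepsilon_j}\sqrt{\frac Hn}+\tau\sqrt{\frac{\log n}n}\Big)\right\}.
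$$

**Theorem 5.2 (The standard graph).**

1. Suppose that $\mathcal A$ has a partition into $2M$ equiprobable cells. If $n\le\sqrt M$, then $\mathcal R_0\ge3/40$. This already holds for classes with two elements, proxy strengths at least $1/4$, and $Y\perp(Z,W)\mid U,A$.
2. If $P_A$ is atomless, there is a set of at most $e^H$ laws in $\mathcal M_0$ over which the minimax risk is at least $c\{1\wedge\tau\sqrt{H/n}\}$.

For atomless $P_A$, part 1 applies at every sample size. Smoothness in the treatment does not remove the difficulty in high dimension. If $A$ is uniform on $([-2,-1]\cup[1,2])^d$ and the cells are the orthants, all conditional laws in the proof are constant on each component of the support. Yet more than $2^{(d-1)/2}$ observations are needed.

## 6 Discussion and conclusion

Without a $Z$–$A$ arrow, PCL is doubly robust as an estimation method, on any treatment space. With matched features, ignorance of the proxy mechanisms costs only an additive parametric term, up to a logarithm. With the arrow, some restriction on how $Z$ varies with $A$ is unavoidable, which explains the need for conditions such as those in [6].

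The results have limits. The rates in Theorem 4.1 and the product term in Theorem 4.2 are not claimed to be optimal, and a factor $\sqrt{\log n}$ remains in Theorem 5.1. The guarantees are in $L^1(P_A)$ and do not provide confidence bands. Algorithm 2 needs matched features to be supplied, and its grid is exponential in the feature dimension. We have not evaluated it empirically.

## References

[1] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

[2] Y. Cui, H. Pu, X. Shi, W. Miao, E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *JASA*, 2024.

[3] A. Mastouri et al. Proximal causal learning with kernels: two-stage estimation and moment restriction. *ICML*, 2021.

[4] B. Bozkurt, B. Deaner, D. Meunier, L. Xu, A. Gretton. Density ratio-based proxy causal learning without density ratios. *AISTATS*, 2025.

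[5] Y. Wu, Y. Fu, S. Wang, X. Sun. Doubly robust proximal causal learning for continuous treatments. *ICLR*, 2024.

[6] B. Bozkurt, H. Zenati, D. Meunier, L. Xu, A. Gretton. Density ratio-free doubly robust proxy causal learning. *NeurIPS*, 2025.

[7] B. Bozkurt, A. Galashov, D. Meunier, Z. Shen, A. Gretton, H. Zenati. Doubly robust proxy causal learning with neural mean embeddings. arXiv:2605.09514.

[8] Y. Yang, A. Kuchibhotla, E. Tchetgen Tchetgen. Forster–Warmuth counterfactual regression: a unified learning approach. Preprint, 2023.

[9] D. Ham, S. Wu, Y. Cui. Debiased inference for proximal dose-response function. arXiv:2608.00404.

[10] N. Kallus, X. Mao, M. Uehara. Causal inference under unmeasured confounding with negative controls: a minimax learning approach. Preprint, 2021.

[11] P. Wang, Q. Huang, J. Huang, Y. Zhou. Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257.

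[12] M. Kuroki, J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 2014.

[13] Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.

[14] H. Guo, A. Ghassami, I. Shpitser, E. Ogburn. Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

[15] A. Saha, S. Bates, D. Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

[16] S. Vollmer, N. Pfister, S. Weichwald. Identifying causal effects using a single proxy variable. arXiv:2604.09135.

[17] J. Hausman, W. Newey, H. Ichimura, J. Powell. Identification and estimation of polynomial errors-in-variables models. *J. Econometrics*, 1991.

[18] A. Delaigle, P. Hall, A. Meister. On deconvolution with repeated measurements. *Ann. Statist.*, 2008.

[19] T. Nakamura. Corrected score function for errors-in-variables models. *Biometrika*, 1990.

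[20] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

[21] T. Kanamori, S. Hido, M. Sugiyama. A least-squares approach to direct importance estimation. *JMLR*, 2009.

[22] E. Kennedy, Z. Ma, M. McHugh, D. Small. Non-parametric methods for doubly robust estimation of continuous treatment effects. *JRSS B*, 2017.

[23] H. Bang, J. Robins. Doubly robust estimation in missing data and causal inference models. *Biometrics*, 2005.

[24] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

[25] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[26] A. Goldenshluger, A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.

[27] D. Foster, V. Syrgkanis. Orthogonal statistical learning. *Ann. Statist.*, 2023.

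[28] S. Smale, D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, 2007.

[29] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[30] J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.

# Supplementary Material

Section A collects preliminary results. Sections B and C analyze the two algorithms, and Section D proves the lower bounds. Failure probabilities that are a constant multiple of $\delta$ are reduced to $\delta$ by rescaling.

## A Doubly robust identification and preliminaries

We use Bernstein's inequality in a separable Hilbert space [28, Lemma 2]. If $\|X\|\le B$, then with probability at least $1-2e^{-\ell}$,

$$
\|(\mathbb P_n-\mathbb E)X\|\le\frac{2B\ell}n+\sqrt{\frac{2\ell\,\mathbb E\|X\|^2}n}. \tag{4}
$$

**Proof of Lemma 2.5.** For almost every $a$, we have $dP_U=r(\cdot,a)\,dP_{U\mid A=a}$. Hence $\theta(a)-\mathbb E\bar f(U,a)=\mathbb E[r(\mu-\bar f)\mid A=a]$, and

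$$\theta^{\rm DR}(a)-\theta(a)=\mathbb E[(\bar g-r)(\mu-\bar f)\mid A=a].$$

Integrate the absolute value and apply the Cauchy–Schwarz inequality. ∎

**Lemma A.1.** Let $\xi$ be a fixed function of $(O,O')$ with $|\xi|\le B$, where $B\ge1$. With probability at least $1-\delta$,

$$\|\operatorname{Fit}(\xi)-\theta\|_1\lesssim\mathcal E_\Theta(B)+\|\mathbb E[\xi\mid A]-\theta\|_1 .$$

*Proof.* Write $\hat\vartheta=\operatorname{Fit}(\xi)$, let $\vartheta_*$ be closest to $\theta$ in $\Theta$, and put

$$\eta=\|\vartheta_*-\theta\|_1+\|\mathbb E[\xi\mid A]-\theta\|_1.$$

The definition of Fit involves at most $|\Theta|^3$ averages. By (4), all are within $\Delta\lesssim B\sqrt{\log(|\Theta|/\delta)/n}$ of their means. The criterion is therefore at most $\eta+\Delta$ at $\vartheta_*$, and hence also at $\hat\vartheta$. With $s=\operatorname{sign}(\hat\vartheta-\vartheta_*)$,

$$\|\hat\vartheta-\vartheta_*\|_1=\mathbb E[s(\xi-\vartheta_*)]-\mathbb E[s(\xi-\hat\vartheta)]\le2\eta+2\Delta.$$

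The triangle inequality finishes the proof. ∎

## B Consistency for general proxies

**Proof of Theorem 4.1.**

*Outcome bridge.* Let $f_*$ minimize $\|\bar f-\mu\|_2$, and put $\zeta=\mathcal E_{\mathcal F}(1)$. By (1), the first average in Algorithm 1 has mean

$$N(f,f_1)=\mathbb E[(\mu-\bar f)\,\bar\psi\otimes(f-f_1)].$$

Its summands have norm $\lesssim1$. By (4) and a union bound, with probability $1-\delta$ all these averages are within $\lesssim\zeta$ of their means. Also $\|N(f_*,f_1)\|\lesssim\zeta$ for every $f_1$. The definition of $\hat f$ thus gives $\|N(\hat f,f_*)\|\lesssim\zeta$.

Let $\Delta=\langle(\hat f-f_*)(A),\bar b(U)\rangle$ and $T=\mathbb E[\Delta\,\bar\psi\otimes(\hat f-f_*)]$. Then

$$T=\mathbb E[(\mu-\bar f_*)\,\bar\psi\otimes(\hat f-f_*)]-N(\hat f,f_*),$$

so $\|T\|_{\rm HS}\lesssim\zeta$. For every Hilbert–Schmidt operator $R$,

$$
\begin{aligned}
\|\Delta\|_2^2&=\mathbb E[\Delta\langle\hat f-f_*,\bar b-R^*\bar\psi\rangle]+\langle R,T\rangle_{\rm HS}\\
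&\lesssim\|\Delta\|_2\,(\mathbb E\|\bar b-R^*\bar\psi\|^2)^{1/2}+\|R\|_{\rm HS}\,\zeta .
\end{aligned}
$$

It follows that $\|\Delta\|_2^2\lesssim\mathbb E\|\bar b-R^*\bar\psi\|^2+\|R\|_{\rm HS}\zeta$. The error $\|\bar{\hat f}-\mu\|_2$ is at most $\|\Delta\|_2+\zeta$, and is always $\lesssim1$. Taking the infimum over $R$ bounds it by $\lesssim\Phi_Z(\zeta)$.

*Treatment bridge.* By (1) and the definition of $r$, the second average has mean $\mathbb E[(r-\bar g)\,\bar b\otimes(g-g_1)]$. This is $N$ with $(\mu,\bar\psi,\bar b)$ replaced by $(r,\bar b,\bar\psi)$. The same argument gives $\|\bar{\hat g}-r\|_2\lesssim\Phi_W(\mathcal E_{\mathcal G}(1))$.

*Final step.* Given fold 1, the pseudo-outcome is bounded by $\lesssim1$ and has conditional mean $\theta^{\rm DR}(A)$. Lemmas 2.5 and A.1 give the stated bound.

*Completeness.* Suppose that $\ell\in L^2(P_U)$ is orthogonal to $\langle g,\bar\psi\rangle$ for all $g\in\mathcal H_Z$. Density of $\mathcal H_Z$ gives $\mathbb E[\ell(U)\mid Z]=0$. For almost every $a$ and every bounded $\gamma$, Assumption 2.4 gives

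$$\mathbb E[\ell(U)r(U,a)\gamma(Z)\mid A=a]=\mathbb E[\ell(U)\gamma(Z)]=0 .$$

Since $r\le\rho$, the function $\ell\,r(\cdot,a)$ lies in $L^2(P_{U\mid A=a})$. Completeness forces it to vanish, so $\ell=0$ under $P_U$. The functions $\langle g,\bar\psi\rangle$ are therefore dense in $L^2(P_U)$.

Let $(e_j)$ be an orthonormal basis of $\mathcal H_W$, so that $\sum_j\mathbb E\langle e_j,\bar b\rangle^2\le1$. Truncate this series at a large $J$, and approximate $\langle e_j,\bar b\rangle$ by $\langle g_j,\bar\psi\rangle$ for $j\le J$. Define $Re_j=g_j$ for $j\le J$ and $Re_j=0$ otherwise. This finite-rank operator makes $\mathbb E\|\bar b-R^*\bar\psi\|^2$ arbitrarily small. Hence $\Phi_Z(\zeta)\to0$. The argument for $W$ is identical. ∎

## C Consistency at the rate of the better proxy

Write $e(f)=\|\bar f-\mu\|_2$ for outcome models and $e(g)=\|\bar g-r\|_2$ for ratio models. Since $\|\hat\theta-\theta\|_1\le2$, we may assume that $\sigma\le n$. Let $D_*$ be a valid decoder with coefficients bounded by $\sigma$, and let $D_0\in\mathcal D$ agree with it to within $1/n$ in every coefficient.

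### C.1 The list contains a good candidate

**Lemma C.1.** With probability at least $1-\delta$,

$$e(f_{D_0})\lesssim\mathcal E_{\mathcal F}(\sigma),\qquad e(g_{D_0})\lesssim\mathcal E_{\mathcal G}(\sigma),$$

$$\|\theta_{D_0}-\theta\|_1\lesssim\mathcal E_\Theta(\sigma)+\mathcal E_{\mathcal F}(\sigma)\mathcal E_{\mathcal G}(\sigma).$$

*Proof.* Let $l_f=f^\top Qf-2Yq^\top f$ be the loss computed with $D_*$. Validity gives $\mathbb El_f=e(f)^2-\mathbb E\mu^2$. Replacing $D_*$ by $D_0$ changes each loss by $\lesssim1/n$, so $f_{D_0}$ minimizes $\mathbb P_nl_f$ to within that amount.

Let $f_*$ minimize $e(f)$. We have $|l_f-l_{f_*}|\lesssim\sigma\|(f-f_*)(A)\|$. Assumptions 2.6 and 2.3 give

$$
\mathbb E\|(f-f_*)(A)\|^2\le\rho\,\mathbb E_{P_U\otimes P_A}(\bar f-\bar f_*)^2\le\rho^2\|\bar f-\bar f_*\|_2^2\le4\rho^2e(f)^2 .
$$

Apply (4) to every $l_f-l_{f_*}$, and put $\ell=\log(2|\mathcal F|/\delta)$. With probability at least $1-\delta$,

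$$
e(f_{D_0})^2-e(f_*)^2\lesssim\sigma\,e(f_{D_0})\sqrt{\ell/n}+\sigma\ell/n .
$$

Solving this quadratic inequality proves the first claim.

For the second loss, independence of $O$ and $O'$ gives $\mathbb E[q'^\top g(A)]=\mathbb E[r\bar g]$. Its mean under $D_*$ is thus $e(g)^2-\mathbb Er^2$, and the same argument applies.

Now condition on fold 1. Form the pseudo-outcome of step 2 with $f_{D_0},g_{D_0}$ and the decoder $D_*$. By validity, its conditional mean given $A$ is $\theta^{\rm DR}(A)$. The actual pseudo-outcome differs from it by $\lesssim1/n$ and is bounded by $\lesssim\sigma$. Lemmas 2.5 and A.1 prove the third claim. ∎

### C.2 Comparisons involving a good candidate are accurate

**Lemma C.2.** There is a constant $C_1$, depending only on $\rho$ and satisfying $1\le C_1\lesssim1$, with the following property. Fix $f\in\mathcal F$, $g\in\mathcal G$ and $s:\mathcal A\to[-1,1]$. Let $t:\mathcal A\to\mathbb R^{4k}$ satisfy $\|t\|\le2\rho$ and contain the coordinates of $f$ and $sg$. If $\ell\ge1$ and $C_1\tau^2\ell/n\le\lambda\le1$, then with probability at least $1-8e^{-\ell}$, the matrix $\hat M$ is invertible and

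$$|\hat L(\lambda)-\mathbb E[s\theta]|\le C_1\{\sqrt\lambda+e(f)e(g)\}.$$

Nothing else is assumed about the remaining coordinates of $t$, which may come from a bad candidate.

*Proof.*

*Step 1: change of coordinates.* Replace $\psi$ by $K_Z^{-1}\psi$ and $b$ by $K_W^{-1}b$. Then $\hat M,\hat y,\hat c$ become

$$(I\otimes K_Z^{-1})\hat M(I\otimes K_W^{-\top}),\qquad(I\otimes K_Z^{-1})\hat y,\qquad(I\otimes K_W^{-1})\hat c,$$

and $\hat L(\lambda)$ is unchanged. We may therefore assume that $\bar\psi=\bar b=x$, with each of $\|\psi\|$, $\|b\|$ and $\|\psi\|\|b\|$ bounded by $\lesssim\tau$.

Put $\Sigma=\mathbb E[tt^\top]+\lambda I$, $S=\Sigma\otimes I$ and $\tilde t=\Sigma^{-1/2}t$. Then

$$\mathbb E\|\tilde t\|^2\le4k,\qquad\|\tilde t\|\lesssim\lambda^{-1/2},\qquad\|S^{-1/2}\|\le\lambda^{-1/2}. \tag{5}$$

*Step 2: invertibility.* Let $\Gamma=\mathbb E[xx^\top]$. By (1) and overlap,

$$\mathbb E\hat M=\mathbb E[tt^\top\otimes xx^\top]+\lambda I\otimes\Gamma\succeq\rho^{-1}\Sigma\otimes\Gamma\succeq\rho^{-2}S .$$

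The matrix $\tilde M=S^{-1/2}\hat MS^{-1/2}$ is the average of $(\tilde t\tilde t^\top+\lambda\Sigma^{-1})\otimes\psi b^\top$. By (5), these summands have Frobenius norm $\lesssim\tau/\lambda$ and second moment $\lesssim\tau^2/\lambda$. Inequality (4) gives

$$\|\tilde M-\mathbb E\tilde M\|\lesssim\frac{\tau\ell}{n\lambda}+\tau\sqrt{\frac\ell{n\lambda}}\le2C_1^{-1/2}.$$

For $C_1$ large enough, the deviation is at most $\rho^{-2}/2$. Then $\tilde M$ is invertible and $\|\tilde M^{-1}\|\le2\rho^2$.

*Step 3: decomposition.* Since $t$ contains $f$ and $sg$, there are vectors $\beta,\gamma$ of norm $\sqrt k$ such that

$$\beta^\top(t\otimes z)=f^\top z,\qquad\gamma^\top(t\otimes z)=sg^\top z\qquad\text{for all }z\in\mathbb R^k.$$

Put $R_1=S^{-1/2}(\hat y-\hat M\beta)$ and $R_2=S^{-1/2}(\hat c-\hat M^\top\gamma)$. Expanding the last term below verifies that

$$
\hat L(\lambda)=\{\hat c^\top\beta+\gamma^\top(\hat y-\hat M\beta)\}+R_2^\top\tilde M^{-1}R_1 . \tag{6}
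$$

The expression in braces is the average of

$$sf^\top b(W')+sg^\top\psi\,(Y-f^\top b)-\lambda\gamma^\top(I\otimes\psi b^\top)\beta .$$

This variable is bounded by $\lesssim\tau$ and has mean $\mathbb E[s\theta^{\rm DR}]-\lambda\gamma^\top(I\otimes\Gamma)\beta$. By Lemma 2.5, inequality (4) and $\tau^2\ell/n\le\lambda\le1$, its average is within $\lesssim e(f)e(g)+\sqrt\lambda$ of $\mathbb E[s\theta]$.

*Step 4: the remainder.* The vectors $R_1$ and $R_2$ are the respective averages of

$$(\tilde t\otimes\psi)(Y-f^\top b)-\lambda S^{-1/2}(I\otimes\psi b^\top)\beta,$$

$$s\,\tilde t\otimes\{b(W')-(g^\top\psi)\,b\}-\lambda S^{-1/2}(I\otimes b\psi^\top)\gamma .$$

By (1) and the definition of $r$,

$$\mathbb ER_1=\mathbb E[(\tilde t\otimes x)(\mu-\bar f)]-\lambda S^{-1/2}(I\otimes\Gamma)\beta,$$

$$\mathbb ER_2=\mathbb E[s(\tilde t\otimes x)(r-\bar g)]-\lambda S^{-1/2}(I\otimes\Gamma)\gamma .$$

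The Cauchy–Schwarz inequality and (5) give $\|\mathbb ER_1\|\lesssim e(f)+\sqrt\lambda$ and $\|\mathbb ER_2\|\lesssim e(g)+\sqrt\lambda$. Neither bound contains $\tau$.

Both summands have norm $\lesssim\tau/\sqrt\lambda$ and second moment $\lesssim\tau^2$. By (4),

$$\|R_i-\mathbb ER_i\|\lesssim\frac{\tau\ell}{n\sqrt\lambda}+\tau\sqrt{\frac\ell n}\lesssim\sqrt\lambda .$$

Since $e(f),e(g)\lesssim1$, it follows that

$$|R_2^\top\tilde M^{-1}R_1|\lesssim(e(f)+\sqrt\lambda)(e(g)+\sqrt\lambda)\lesssim e(f)e(g)+\sqrt\lambda .$$

We applied (4) four times. The implicit constants do not depend on $C_1$, so enlarging $C_1$ completes the proof. ∎

### C.3 Proof of Theorem 4.2

Condition on the first two folds, on the event of Lemma C.1. Set $\ell=\log(n|\mathcal D|/\delta)\lesssim\log(n/\delta)$ and

$$\lambda_0=\max\big\{C_1\tau^2\ell/n,\ e(f_{D_0})^2e(g_{D_0})^2\big\},\qquad\eta=\|\theta_{D_0}-\theta\|_1+\sqrt{\lambda_0}.$$

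By Lemma C.1, it suffices to show that $\|\hat\theta-\theta\|_1\lesssim\eta$. This is immediate if $\lambda_0>1$, so assume $\lambda_0\le1$.

Apply Lemma C.2 to every comparison involving $D_0$ and every grid value $4^{-j}\ge\lambda_0$. With probability $1-O(\delta)$, each corresponding interval $I_j$ contains $\mathbb E[s\theta]$. The point $\hat L$ then lies in all these intervals. One of these grid values is below $4\lambda_0$, so

$$|\hat L-\mathbb E[s\theta]|\le8C_1\sqrt{\lambda_0}.$$

By (4), with probability $1-O(\delta)$, the averages $\mathbb P_n[s\theta_{D_0}]$ and $\mathbb P_n|\theta_E-\theta_{D_0}|$ are within $\lesssim\sqrt{\ell/n}\le\eta$ of their means in all these comparisons.

If $E$ beats $D_0$, then

$$
\mathbb P_n|\theta_E-\theta_{D_0}|=\big|\mathbb P_n[s\theta_E]-\mathbb P_n[s\theta_{D_0}]\big|\le2\big|\mathbb P_n[s\theta_{D_0}]-\hat L\big|\lesssim\eta .
$$

The score of $D_0$ is thus $\lesssim\eta$, and so is the score of the selected decoder. If these two decoders differ, one beats the other. In every case $\mathbb P_n|\hat\theta-\theta_{D_0}|\lesssim\eta$. Hence $\|\hat\theta-\theta_{D_0}\|_1\lesssim\eta$, which proves the theorem. ∎

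### C.4 Proof of Corollary 4.3

We may assume that $\sigma^2d\log n\le n$, since otherwise the bound is trivial. Let $\eta=(\sigma^2/n)^{\alpha/(2\alpha+p)}$.

The Hölder ball has a uniform $\eta$-net of log-cardinality $O(\eta^{-p/\alpha})$. Round the entries of $B$ to a grid whose spacing is a sufficiently large fixed power of $1/n$. Clip arguments to $[-1,1]^p$ and values to $[-1,1]$. This gives a class $\Theta$ with

$$\log|\Theta|=O(\eta^{-p/\alpha}+d\log n)$$

that approximates every $\mu(u,\cdot)$ to within $O(\eta)$ almost surely. It also approximates $\theta$, because the Hölder ball is convex. Apply Theorem 4.2 with $\mathcal F=\Theta^k$, $\mathcal G=\{0\}$ and $\delta=1/n$, noting that $\mathcal E_{\mathcal G}(\sigma)\lesssim1$. ∎

## D Proofs of the lower bounds

We use Assouad's lemma [29, Chapter 2] in the following form. Suppose that laws indexed by $\omega\in\{\pm1\}^M$ have curves whose $L^1$ distances equal $\Delta$ times the Hamming distance. If $n\,\mathrm{KL}\le1$ for all neighbouring laws, the minimax risk is at least $cM\Delta$.

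### D.1 Four families of laws

Fix a mean-zero function $s:\mathcal A\to[-1,1]$. Below, $f$ is a mean-zero function that vanishes outside $\{s=1\}$ and satisfies $|f|\le1/32$.

Unless stated otherwise, $\mathbb E[Z\mid U,A]=\varepsilon_ZU$, $\mathbb E[W\mid U,A]=\varepsilon_WU$, and $Y,Z,W$ are independent given $(U,A)$. A symmetric binary channel with conditional mean $\varepsilon U$ has smallest singular value $\varepsilon$.

In each family, $\mathbb E[U\mid A]$ has mean zero and absolute value at most $1/2$. Thus $U$ is uniform and $r=1/(1+U\,\mathbb E[U\mid A])\le2$. All probabilities $p(y,z,w\mid a)$ are bounded below by an absolute constant. Bounding KL by $\chi^2$ therefore gives

$$\mathrm{KL}(P,\tilde P)\le C\,\mathbb E\sum_{y,z,w}\{p(y,z,w\mid A)-\tilde p(y,z,w\mid A)\}^2.$$

**Family I, in $\mathcal M_2$.** Let $\mathbb E[U\mid A]=-2f(A)$ and $\mu(u,a)=f(a)+u/2$. Then $\theta=f$ and $\mathbb E[Y\mid A]=0$. Averaging over $U$ gives

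$$8p(y,z,w\mid a)=1+(\varepsilon_Zz+\varepsilon_Ww)\{-2f+y(\tfrac12-2f^2)\}+\varepsilon_Z\varepsilon_Wzw .$$

Hence $\mathrm{KL}(P_f,P_{\tilde f})\le C\max(\varepsilon_Z,\varepsilon_W)^2\|f-\tilde f\|_2^2$.

**A common construction for Families II and III.** Let $\mathbb E[U\mid A]=s(A)/2$. Outside $\{s=1\}$, let $Y$ be an independent uniform sign. On $\{s=1\}$, define

$$\bar u(w)=\mathbb E[U\mid W=w,A=a]=\frac{1/2+\varepsilon_Ww}{1+\varepsilon_Ww/2},$$

so that $|\bar u(w)-1/2|\le\varepsilon_W$. The function $u\mapsto u-\mathbb E[\bar u(W)\mid U=u]$ has conditional mean zero on $\{s=1\}$. It therefore equals $c_0(u-1/2)$, where

$$c_0=1-\varepsilon_W\{\bar u(1)-\bar u(-1)\}/2\in[7/8,1].$$

On $\{s=1\}$, take $Z$ independent of $(Y,W)$ given $(U,A)$, with

$$\mathbb E[Y\mid U,W,A=a]=\frac{\nu(a)}{c_0}\{U-\bar u(W)\},\qquad\mathbb E[Z\mid U,A=a]=\kappa(a)(U-z_0).$$

On this set, $\mu(u,a)=\nu(a)(u-1/2)$ and $\theta=-\nu/2$. Moreover,

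$$
4p(y,z\mid w,a)=1+z\kappa(a)\{\bar u(w)-z_0\}+yz\,\kappa(a)\nu(a)\{1-\bar u(w)^2\}/c_0 , \tag{7}
$$

while $p(w\mid a)$ depends on neither $\nu$ nor $\kappa$.

**Family II, in $\mathcal M_1$.** Take $\nu=f$, $\kappa=\varepsilon_Z$ and $z_0=0$. Only the last term of (7) varies, so $\mathrm{KL}(P_f,P_{\tilde f})\le C\varepsilon_Z^2\|f-\tilde f\|_2^2$.

**Family III, in $\mathcal M_0$.** Take $\nu=3/32+f$, $\kappa=\varepsilon_Z/(4\nu)$ and $z_0=1/2$. Then $\kappa\in[2\varepsilon_Z,4\varepsilon_Z]$ and $|\mathbb E[Z\mid U,A]|\le3/4$. The channel of $Z$ has determinant $\kappa$ and operator norm at most $\sqrt2$, so its smallest singular value exceeds $\varepsilon_Z$. Since $\kappa\nu$ is constant, only the middle term of (7) varies. Hence $\mathrm{KL}(P_f,P_{\tilde f})\le C\varepsilon_Z^2\varepsilon_W^2\|f-\tilde f\|_2^2$.

**Family IV, in $\mathcal M_2$.** For $\gamma\in[1/8,1/4]$, let $Y$ be uniform and independent of $A$, and let $\mathbb E[U\mid A,Y]=\gamma\{s(A)+Y\}$. Give $Z$ and $W$ symmetric channels of strengths $\varepsilon_Z/(4\gamma)$ and $\varepsilon_W/(4\gamma)$. Bayes' rule gives

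$$\mu(u,a)=\frac{u\gamma}{1+u\gamma s(a)},\qquad\theta_\gamma(a)=-\frac{\gamma^2s(a)}{1-\gamma^2s(a)^2}.$$

The observed law is

$$8p(y,z,w\mid a)=1+\tfrac14(\varepsilon_Zz+\varepsilon_Ww)\{s(a)+y\}+\frac{\varepsilon_Z\varepsilon_W}{16\gamma^2}\,zw .$$

Consequently,

$$\|\theta_\gamma-\theta_{\tilde\gamma}\|_1\ge\tfrac14\|s\|_1|\gamma-\tilde\gamma|,\qquad\mathrm{KL}(P_\gamma,P_{\tilde\gamma})\le C\varepsilon_Z^2\varepsilon_W^2(\gamma-\tilde\gamma)^2.$$

This family also justifies the claim about pseudo-outcomes in Section 4. For $\gamma=1/4$ and $s=\pm1$, the bridges are

$$h=\theta_\gamma+\frac{\gamma W}{\varepsilon_W(1-\gamma^2)},\qquad\varphi=\frac{1-\gamma sZ/\varepsilon_Z}{1-\gamma^2}.$$

The coefficient of $ZW$ in $\varphi(Y-h)$ has order $\tau$. Since the cell probabilities are bounded below, its conditional standard deviation also has order $\tau$.

### D.2 Proofs of Theorem 5.1 and Theorem 5.2(2)

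Let $s=\pm1$, each with probability $1/2$, and let $M=\lfloor H/\log2\rfloor$. Split $\{s=1\}$ into $M$ equiprobable cells. Let $\chi_i$ equal $+1$ and $-1$ on two equiprobable halves of cell $i$, and zero elsewhere.

For $f_\omega=\eta\sum_i\omega_i\chi_i$, the $L^1$ distance is $\eta/M$ times the Hamming distance. Neighbours have squared $L^2$ distance $2\eta^2/M$.

In Families I, II and III, we have $\mathrm{KL}\le C\varepsilon^2\|f-\tilde f\|_2^2$, with $\varepsilon$ equal to $\varepsilon_2$, $\varepsilon_1$ and $\varepsilon_Z\varepsilon_W$, respectively. Take $\eta=c\{1\wedge\varepsilon^{-1}\sqrt{M/n}\}$ with $c$ small. Assouad's lemma gives a risk of order at least $\eta$. Each construction has $2^M\le e^H$ laws, and their curves, regressions and ratios form admissible classes. Family III proves Theorem 5.2(2). Families I and II give the first term in Theorem 5.1.

For the second term, take two members of Family IV with $|\gamma-\tilde\gamma|=c(1\wedge\tau/\sqrt n)$, and apply the lemma with $M=1$. The maximum of the two lower bounds is at least half their sum.

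The upper bound in Theorem 5.1 follows from Theorem 4.2 and (2), with folds of size $\lfloor n/6\rfloor$ and $\delta=1/n$; it is trivial for $n<12$. The approximation errors vanish. The product term is dominated by the remaining terms whenever these are at most one, and $\sigma\sqrt{\log n/n}\le\tau\sqrt{\log n/n}$. ∎

### D.3 Proof of Theorem 5.2(1)

As in [30], we exploit the fact that a small sample rarely contains two treatments from the same cell. Let $s=1$ on $M$ cells and $s=-1$ on the others. Let $\xi(a)\in\{\pm1\}$ be constant on each cell.

For $j=0,1$, take $Y,Z,W$ independent given $(U,A)$, with

$$
\begin{aligned}
\mathbb E[U\mid A]&=\pi_js(A),&\mathbb E[W\mid U,A]&=\kappa_jU,\\
\mathbb E[Y\mid U,A]&=\vartheta_js(A)+\nu_jU,&\mathbb E[Z\mid U,A]&=\xi(A)U/2,
\end{aligned}
$$

where

$$(\pi_0,\kappa_0,\vartheta_0,\nu_0)=(\tfrac12,\tfrac14,0,\tfrac12),\qquad(\pi_1,\kappa_1,\vartheta_1,\nu_1)=(\tfrac14,\tfrac12,\tfrac15,\tfrac15).$$

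All these laws belong to $\mathcal M_0$. The functions $\mu$, $r$ and $\theta=\vartheta_js$ depend only on $j$, so classes with two elements are correct. For both values of $j$,

$$
\begin{aligned}
\mathbb E[W\mid A]&=\kappa_j\pi_js=s/8,\\
\mathbb E[Y\mid A]&=(\vartheta_j+\nu_j\pi_j)s=s/4,\\
\mathbb E[YW\mid A]&=\kappa_j(\vartheta_j\pi_j+\nu_j)=1/8 .
\end{aligned}
$$

Thus the law of $(A,W,Y)$ depends on neither $j$ nor $\xi$.

Draw the $2M$ signs of $\xi$ independently and uniformly. When the sampled treatments lie in distinct cells, the $Z_i$ are independent uniform signs, independent of all other observations. The two mixtures therefore agree on this event. Its complement has probability at most $\binom n2/(2M)\le1/4$, so their total variation distance is at most $1/4$.

The two curves are at $L^1$ distance $1/5$. By the triangle inequality, the two mixture risks of any estimator sum to at least $\frac15\cdot\frac34$. One of them is at least $3/40$. ∎
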